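# SPARSITY OF OPTIMAL PORTFOLIOS UNDER SECOND ORDER DOMINANCE CONSTRAINTS AND THEIR CVaR RELAXATION WHEN MEAN RETURNS ARE NOISY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Long-only portfolios that maximize mean return under second order stochastic dominance (SSD) constraints, or under their Conditional Value at Risk (CVaR) relaxation, have been observed to hold very few assets. It is shown that noise in the mean returns can force this behaviour. Suppose that, given the centered returns, the means of the assets are independent with hazard rates at most $\gamma$. The centered returns are arbitrary, with standard deviations at most $\sigma$. Then, with probability at least $1-\delta$, every discount factor $w$ of mean one gives the highest price to at most $C(\gamma^2\sigma^2\operatorname{Var}w+\log(2/\delta))$ assets. Neither the number $n$ of assets, the number $N$ of scenarios nor the correlations enter this bound. If some portfolio is less dispersed than the benchmark, explicit bounds follow for the support of every exact solution of both models. In the worst case, the bound for the relaxed model is sharp up to a constant depending on the probability level, and those for the SSD model are sharp up to logarithmic factors. Sampling error alone supplies the noise. Consider a nondegenerate normal market with bounded variances, a riskless asset, expected excess returns $O(N^{-1/2})$ and $\log n=o(N)$. With probability tending to one, the relaxed model at a fixed level holds $O(\log^2n)$ assets and the SSD model holds $O(\log^4(nN))$.

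*2020 Mathematics Subject Classification.* 91G10; 90C15.

*Key words and phrases.* Portfolio selection, second order dominance, CVaR relaxation, sparsity, hazard rate, sample average approximation.

## 1. Introduction.

Since Markowitz [18], the main argument for portfolio optimization has been that it controls risk by diversification. Yet optimized long-only portfolios are usually concentrated. Best and Grauer [6], for example, found that small changes in the means drive many assets out of a mean-variance portfolio. The same is seen in the SSD constrained model of Dentcheva and Ruszczyński [11, 12] and in the enhanced indexation models of Roman et al. [23]. Xue, Shi and Sun [24] relaxed the SSD constraints by taking the CVaR [22] of their violations at a probability level $\beta$. With about 100 or 500 stocks, their optimal portfolios held between 3.9 and 6.8 stocks on average, and this number hardly changed with $\beta$. Their model contains no cardinality constraint and no penalty, and the observation was left without proof.

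Three kinds of earlier results bear on it. First, counting dimensions gives an optimal portfolio with $O(N)$ assets, as Konno and Yamazaki [15] noted for the mean-absolute deviation model. Second, Maurey's sampling argument [21] gives sparse *approximate* solutions, see Althöfer [3] and Lipton and Young [17]. Arvanitis et al. [4] study the loss from imposing sparsity under SSD. Third, exact solutions have been analyzed in special quadratic models. Chen et al. [8] and Chen and Pittel [9] proved sparsity for quadratic programs on the simplex whose matrix has independent entries, and [9] asks for extensions to portfolio problems. Kercheval and Sowunmi [14] studied the share of assets held by the minimum variance portfolio in a one-factor market. To our knowledge, nothing better than the dimension count was available for exact solutions of dominance constrained problems with a general scenario matrix.

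Such bounds are proved here. They use randomness in only one number per asset, its mean. The contributions are the following.

- A general inequality is proved (Theorem 3.3). If the means are conditionally independent with bounded hazard rates, then the number of assets that a discount factor can price at the top is controlled by its variance, with no factor depending on $n$ or $N$. The inequality also covers mean-risk models with any Lipschitz risk term.

- The inequality is applied to the models of [24] (Theorem 3.5). Let the hazard rates be at most $\gamma$. Suppose that some portfolio reduces the dispersion of the benchmark by a fraction $\theta$, at a cost $R$ in mean return. Then, with probability at least $1-\delta$, every optimal portfolio of the relaxed model holds at most
$$C\Big(\frac{\gamma^2R^2}{\theta^2}\cdot\frac{\sigma^2}{d_\beta\,\Gamma}+\log\frac2\delta\Big)$$
assets. Here $\Gamma$ and $d_\beta$ measure the dispersion of the benchmark and are assumed positive. For the SSD model $d_\beta=0$, and two other bounds are given.

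- In factor models with independent idiosyncratic returns, such as normal or Student ones, the sampling error of the means is shown to be sufficient noise (Proposition 4.1). This gives the polylogarithmic bounds for the normal markets described in the abstract (Theorem 4.1).

- Worst-case examples show that the bounds are sharp, up to constant or logarithmic factors (Propositions 4.2 and 4.3). In one of them the variances are bounded, SSD forces $\sqrt N/3$ holdings, and the relaxation at any fixed $\beta<1$ holds $O(\log^2N)$.

Two ideas are borrowed. The first is that noise separates the best few alternatives, see Beier and Vöcking [5] and, for the role of the hazard rate, Abernethy et al. [1]. The second is the change of measure used for PAC-Bayesian margin bounds [20, 16]. The present setting adds two difficulties:

1) the discount factor is chosen after the noise is seen, and it is chosen precisely so as to create ties;

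2) smoothing the discount factor destroys these ties, and a union bound over the assets would cost a factor $\log n$.

Both are resolved by the functional (4) below.

Section 2 states the models and shows that they need not be sparse without noise. Section 3 proves the bounds. Section 4 treats sampled returns and sharpness, and Section 5 concludes.

## 2. Portfolio optimization with SSD and CVaR-SSD constraints.

Let $n,N\ge2$. A vector $V\in\mathbb R^N$ is regarded as a random variable on $N$ equally likely scenarios, with mean $\mathbb E_NV$. Write
$$\hat V=V-\mathbb E_NV,\qquad \|V\|_q=(\mathbb E_N|V|^q)^{1/q},\qquad \Gamma(V)=\frac1{N^2}\sum_{j,l}|V_j-V_l|.$$
The symbols $\mathbb P$ and $\mathbb E$ refer to the randomness of the data, and $C$ denotes absolute constants.

Asset $i\in\{1,\dots,n\}$ has the return vector $\xi_i=\mu_i+a_i\in\mathbb R^N$, where $\mu_i=\mathbb E_N\xi_i$. Put
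$$\sigma=\max_{1\le i\le n}\|a_i\|_2,\qquad B=\max_{1\le i\le n}\|a_i\|_\infty .$$
One further asset, labelled $0$, may be present. Nothing is assumed about it, so it may be riskless. A portfolio $x$ has nonnegative weights with sum one. Its return is $X=\sum_ix_i\xi_i$, and $\|x\|_0$ is the number of assets it holds.

Let $Y\in\mathbb R^N$ be a nonconstant benchmark return. For $\beta\in[0,1]$, define
$$h_l(x)=\mathbb E_N(Y_l-X)_+-\mathbb E_N(Y_l-Y)_+,\qquad Q_\beta=\Big\{q\in\mathbb R_+^N:\ \sum_lq_l=1,\ (1-\beta)Nq_l\le1\ \ \forall l\Big\}.$$
The problem considered is
$$\max_x\ \mathbb E_NX\qquad\text{s.t.}\quad \max_{q\in Q_\beta}\sum_{l=1}^Nq_lh_l(x)\le0,\quad x\text{ is a portfolio}.\tag{1}$$
For $\beta<1$ the constraint function is the CVaR of $h_1(x),\dots,h_N(x)$, so (1) is the CVaR-SSD problem (11) of [24]. For $\beta=1$ the constraint says that $X$ dominates $Y$ in second order [11], so (1) is the SSD problem (6) of [24].

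The benchmark enters the bounds through $\Gamma=\Gamma(Y)$ and
$$d_\beta=\min_{q\in Q_\beta}\sum_lq_lJ(Y_l),\tag{2}$$
where
$$J(\eta)=\mathbb E_N(\eta-Y)_+-(\eta-\mathbb E_NY)_+=\min\{\mathbb E_N(\eta-Y)_+,\ \mathbb E_N(Y-\eta)_+\}.$$
Thus $d_\beta$ is the slack of the constant return $\mathbb E_NY$ in the constraint. It is positive exactly when $Y$ takes its smallest or largest value in fewer than $(1-\beta)N$ scenarios.

For $\theta\in(0,1]$, a portfolio with return $X^\circ$ is called a *$\theta$-anchor* if $\hat X^\circ$ dominates $(1-\theta)\hat Y$ in second order. Equivalently, $\hat X^\circ$ is a convex combination of permutations of $(1-\theta)\hat Y$, see [19]. An anchor need not be feasible or sparse. A riskless asset is a 1-anchor for every benchmark.

The next example shows that the structure of (1) does not by itself produce sparsity.

**Example 1.** Fix an integer $M\ge3$, and let $b\ge1$ and $\theta\in(0,1]$. Choose the scenarios so that $F$ is uniform on $M$ equally spaced points from $-1$ to $1$, and $\omega_1,\dots,\omega_n$ are four-wise independent uniform signs, independent of $F$. This is possible with $N\le CMn^2$, see [2]. With bars denoting averages over $i=1,\dots,n$, let
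$$\xi_0=(1-\theta)F,\qquad \xi_i=\mu_i+(1+\theta)F+b(\omega_i-\bar\omega).$$
Suppose that
$$0<\bar\mu\le\frac\theta3,\qquad v:=\Big(\sum_i(\mu_i-\bar\mu)^2\Big)^{1/2}<\frac{\bar\mu b}{8M\theta}.\tag{3}$$
The benchmark is the return $Y=\bar\mu/2+F$ of $x^Y=(\frac12,\frac1{2n},\dots,\frac1{2n})$, and asset $0$ is a $\theta$-anchor. We claim that $x^Y$ is the only optimal solution of (1), for every $\beta\in[0,1]$.

Clearly $x^Y$ is feasible. Let $x$ be feasible with $\Delta=\mathbb E_N(X-Y)\ge0$. Put $\alpha=1-2x_0$, $y_i=x_i-(1-x_0)/n$ and $V=\sum_iy_i\omega_i$. With $|y|$ the Euclidean norm,
$$X-Y=\Delta+\theta\alpha F+bV,\qquad \Delta\le\bar\mu\alpha/2+v|y|.$$
Since $\|V\|_2=|y|$ and $\|V\|_4^4\le3|y|^4$, Hölder's inequality gives $\|V\|_1\ge|y|/\sqrt3$. Since $bV=(X-Y)-\mathbb E_N[X-Y\mid F]$, it follows that $\|X-Y\|_1\ge b|y|/4$.

The uniform vector belongs to $Q_\beta$. Hence $\mathbb E_NG(X)\le\mathbb E_NG(Y)$ for the convex function $G(t)=N^{-1}\sum_l(Y_l-t)_+$. The one-sided slopes of $G$ at $Y$ are $-\frac12+\frac{M-1}{2M}F\pm\frac1{2M}$, and $\mathbb E_NF^2=\frac{M+1}{3(M-1)}$. The subgradient inequality therefore yields
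$$\Delta\ge\frac{M+1}{3M}\theta\alpha+\frac1M\|X-Y\|_1 .$$
By (3), $v\le b/(8M)$. Combining the two bounds on $\Delta$ gives
$$\Big(\frac{M+1}{3M}\theta-\frac{\bar\mu}2\Big)\alpha\le-\frac b{8M}|y|.$$
The bracket lies in $(0,\theta/2]$, so $\alpha\le-b|y|/(4M\theta)$. Then $0\le\Delta\le(v-\bar\mu b/(8M\theta))|y|$, which forces $y=0$. Now $\alpha\le0\le\Delta\le\bar\mu\alpha/2$, so $\alpha=0$ and $x=x^Y$.

With equal means in $(0,\theta/3]$, condition (3) holds for every $n$. The optimal portfolio then holds arbitrarily many assets, while the benchmark distribution, the anchor and the bound $B\le4b$ stay fixed.

## 3. Sparsity analysis.

The following condition on the noise is used throughout this section.

**Assumption 1.** There are constants $\gamma>0$, $p\in[0,1)$ and a $\sigma$-field $\mathcal G$ such that $a_1,\dots,a_n$ are $\mathcal G$-measurable. Given $\mathcal G$, the means $\mu_1,\dots,\mu_n$ are independent, with densities $f_i$ and survival functions $S_i$ satisfying
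$$f_i(t)\le\gamma S_i(t)\quad\text{for almost every }t\text{ with }S_i(t)>p .$$

Arbitrary means perturbed by independent exponential, Laplace or logistic noise of scale $s$ satisfy this with $\gamma=1/s$ and $p=0$. A positive $p$ admits lighter tails, such as normal ones.

### 3.1. Ties under a discount factor.

A *discount factor* is any $w\in\mathbb R^N$ with $\mathbb E_Nw=1$. It gives asset $i$ the price
$$\mathbb E_N[w\xi_i]=\mu_i+(A(w-1))_i,\qquad\text{where }(A\zeta)_i=\mathbb E_N[\zeta a_i].$$
The aim is to bound the number of assets of highest price for all $w$ at once. Put $\epsilon=1/(32\gamma)$ and define, for $y\ge0$ and $z\in\mathbb R^n$,
$$\psi(y)=\max\{2y-y^2,-3\},\qquad W(z)=\sup_{t\in\mathbb R}\sum_{i=1}^n\psi\big(e^{(z_i-t)/\epsilon}\big)\in[0,n].\tag{4}$$
The functional $W$ rewards coordinates near a level $t$ and penalizes those well above it.

**Lemma 3.1.** *Let $z_1,\dots,z_n$ be independent, and suppose that the logarithm of each survival function is finite and $\gamma$-Lipschitz on $\mathbb R$. Then $\mathbb E e^{W(z)/4}\le7$.*

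*Proof.* The laws are continuous, so almost surely the order statistics satisfy $z_{(1)}>\dots>z_{(n)}$. Call $j\ge1$ *crowded* if $2j\le n$ and $z_{(j)}-z_{(2j)}<\epsilon\log8$. Let $K$ be one plus the largest crowded index, with $K=1$ if there is none.

We first show that $W(z)\le4K$. Fix $t$, and put $y_j=e^{(z_{(j)}-t)/\epsilon}$, with $y_j=0$ for $j>n$. Let $m=\#\{j:y_j\ge3\}$ and $k=\max\{K,m+1\}$. Then $y_k<3$, and $y_{2j}\le y_j/8$ for all $j\ge k$.

The first $m$ ranks contribute $-3m$ to the sum in (4). Ranks $m+1,\dots,2k$ contribute at most $2k-m$, because $\psi\le1$. For $l\ge1$, the ranks in $(2^lk,2^{l+1}k]$ contribute at most $2^lk\cdot6\cdot8^{-l}$, because $\psi(y)\le2y$. These last terms add up to $2k$. The total is at most $4(k-m)\le4K$.

Next, condition on the set $I$ of indices of the $2j-1$ largest coordinates, and on all coordinates outside $I$. The coordinates in $I$ are then independent, each conditioned to exceed $z_{(2j)}$. Each lies within $\epsilon\log8$ of $z_{(2j)}$ with probability at most $\gamma\epsilon\log8<0.065$. If $j$ is crowded, at least $j$ of them do so. Hence
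$$\mathbb P(j\text{ is crowded})\le\binom{2j-1}j(0.065)^j\le\tfrac12(0.26)^j .$$
Therefore $\mathbb Ee^K\le e+\frac e2\sum_{j\ge1}(0.26e)^j<7$. □

Say that a probability measure $\rho$ on $\mathbb R^N$ *represents* $g\in\mathbb R^N$ if
$$\int\zeta\,\rho(d\zeta)=g,\qquad \int e^{2(A(\zeta-g))_i/\epsilon}\rho(d\zeta)\le2,\quad i=1,\dots,n.\tag{5}$$
Accuracy is required here for one asset at a time, and not for the maximum over the assets. Define
$$\mathcal I(g)=\min\Big\{\gamma^2\sigma^2\|g\|_2^2,\ \ (1+\gamma^2B^2\|g\|_1^2)\log(2N),\ \ \gamma\sigma\|g\|_1\sqrt{N\log(2N)}\Big\},$$
and let $\mathrm{KL}$ denote relative entropy.

**Lemma 3.2.** *There is a probability measure $\pi$ on $\mathbb R^N$, depending only on $\gamma,\sigma,B,N$, such that every $g\in\mathbb R^N$ is represented by some $\rho$ with $\mathrm{KL}(\rho\|\pi)\le C(1+\mathcal I(g))$, provided that $\sigma>0$.*

*Proof.* One measure is constructed for each entry of the minimum. Their average $\pi=(\pi_1+\pi_2+\pi_3)/3$ then works, since $\mathrm{KL}(\rho\|\pi)\le\mathrm{KL}(\rho\|\pi_k)+\log3$.

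(i) Put $\tau^2=N\epsilon^2/(3\sigma^2)$, $\pi_1=\mathcal N(0,\tau^2I)$ and $\rho=\mathcal N(g,\tau^2I)$. Under $\rho$, the variance of $(A\zeta)_i$ is $\tau^2\|a_i\|_2^2/N\le\epsilon^2/3$. The exponential moment in (5) is thus at most $e^{2/3}<2$. Moreover,
$$\mathrm{KL}(\rho\|\pi_1)=\tfrac32\sigma^2\|g\|_2^2/\epsilon^2 .$$

(ii) This construction uses Maurey's sampling [21]. For $m\ge1$, put $\lambda_m=N\epsilon/(2B\sqrt m)$. Under $\pi_2$, choose $m$ with probability $2^{-m}$ and set $\zeta=\lambda_m(V_1+\dots+V_m)$. Here the $V_l$ are independent and uniform on $\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_N\}$, where the $\mathbf e_j$ are the coordinate vectors.

To define $\rho$, fix $m=1+\lfloor4B^2\|g\|_1^2/\epsilon^2\rfloor$, so that $m\lambda_m\ge\sum_j|g_j|$. Let the independent $V_l$ equal $\operatorname{sign}(g_j)\mathbf e_j$ with probability $|g_j|/(m\lambda_m)$, and $0$ otherwise. Then $\zeta$ has mean $g$. Each $(A\zeta)_i$ is a sum of $m$ independent terms bounded by $\epsilon/(2\sqrt m)$ in absolute value. By Hoeffding's lemma [7], the exponential moment in (5) is at most $e^{1/2}$. Every atom of $\rho$ has $\pi_2$-mass at least $(4N+2)^{-m}$, so $\mathrm{KL}(\rho\|\pi_2)\le m\log(4N+2)$.

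(iii) Put $\lambda=\epsilon\sqrt{N\log(4N)}/\sigma$ and
$$\pi_3=c\sum_{k\in\mathbb Z^N}(4N)^{-\sum_j|k_j|}\,\mathcal N(\lambda k,\tau^2I),\qquad \frac1c=\Big(1+\frac2{4N-1}\Big)^N\le e .$$
Take $\rho$ as in (i), and obtain $k$ by rounding $g/\lambda$ towards zero. Then $\sum_j|k_j|\le N\|g\|_1/\lambda$ and $\|g-\lambda k\|_2^2\le\lambda\|g\|_1$. Keeping only this component of $\pi_3$ gives
$$\mathrm{KL}(\rho\|\pi_3)\le1+\frac{N\|g\|_1\log(4N)}\lambda+\frac{3\sigma^2\lambda\|g\|_1}{2\epsilon^2}=1+\frac{5\sigma\|g\|_1}{2\epsilon}\sqrt{N\log(4N)}.\qquad\square$$

Let $c_i(w)=\max_{1\le l\le n}\mathbb E_N[w\xi_l]-\mathbb E_N[w\xi_i]$ be the distance of asset $i$ from the highest price.

**Theorem 3.3.** *Suppose that Assumption 1 holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, all discount factors $w$ satisfy*
$$\#\{i:c_i(w)=0\}\le\sum_{i=1}^ne^{-32\gamma c_i(w)}\le C\Big(np+\log\frac2\delta+\mathcal I(w-1)\Big).\tag{6}$$

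*Proof.* Work conditionally on $\mathcal G$, so that $A$ and $\pi$ are fixed.

First, the extreme upper tails are replaced. If $p>0$, let $t_i=\inf\{t:S_i(t)\le p\}$ and $O=\{i:\mu_i>t_i\}$. If $p=0$, let $O=\emptyset$. Put
$$\tilde\mu_i=\mu_i\quad(i\notin O),\qquad \tilde\mu_i=t_i+\gamma^{-1}\log\big(p/S_i(\mu_i)\big)\quad(i\in O).$$
For $p>0$, the survival function of $\tilde\mu_i$ equals $S_i$ up to $t_i$ and $pe^{-\gamma(t-t_i)}$ afterwards. In both cases the $\tilde\mu_i$ are independent and satisfy the hypothesis of Lemma 3.1, and so does every fixed translate of $\tilde\mu$. Also $\mathbb Ee^{|O|}\le e^{2np}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
$$\int e^{W(\tilde\mu+A\zeta)/4}\pi(d\zeta)\le\frac{14}\delta,\qquad |O|\le2np+\log\frac2\delta.\tag{7}$$
The rest of the proof is deterministic on this event.

Let $w$ be arbitrary, put $g=w-1$, and take $\rho$ from Lemma 3.2. (If $\sigma=0$, prices do not depend on $w$. In that case take $g=0$, and let $\pi=\rho$ be the point mass at $0$.) For bounded measurable $\Phi$, the variational inequality for entropy [7] states that $\int\Phi\,d\rho\le\mathrm{KL}(\rho\|\pi)+\log\int e^\Phi d\pi$. Hence
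$$\int W(\tilde\mu+A\zeta)\,\rho(d\zeta)\le4\,\mathrm{KL}(\rho\|\pi)+4\log(14/\delta).\tag{8}$$

To bound the left side from below, use the single level $t=\max_l\mathbb E_N[w\xi_l]+\epsilon\log2$ in (4). Put $u_i=e^{-c_i(w)/\epsilon}\in(0,1]$. For $i\notin O$, the argument of $\psi$ is $\frac12u_ie^{(A(\zeta-g))_i/\epsilon}$. By (5) and Jensen's inequality, the integral of the $i$th term is at least
$$u_i\int e^{(A(\zeta-g))_i/\epsilon}d\rho-\frac{u_i^2}4\int e^{2(A(\zeta-g))_i/\epsilon}d\rho\ \ge\ u_i-\frac{u_i^2}2\ \ge\ \frac{u_i}2 .$$
For $i\in O$, it is at least $-3\ge u_i/2-7/2$. Together with (8), this gives
$$\sum_iu_i\le8\,\mathrm{KL}(\rho\|\pi)+8\log(14/\delta)+7|O| .$$
Lemma 3.2 and (7) complete the proof. □

Every asset outside $O$ makes a nonnegative contribution after smoothing, however far it lies below the top. This is why no union bound over the assets is needed.

Read in reverse, (6) says that a discount factor must be volatile in order to support many noisy assets, in the spirit of the Hansen–Jagannathan bound [13]. This applies directly to mean-risk models.

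**Corollary 3.4.** *On the event of Theorem 3.3, let $\varrho:\mathbb R^N\to\mathbb R$ be $\ell$-Lipschitz for $\|\cdot\|_2$, convex or not. Then every local maximizer of $\mathbb E_NX-\varrho(\hat X)$ over portfolios holds at most $C(np+\log(2/\delta)+\gamma^2\sigma^2\ell^2)$ assets.*

*Proof.* Clarke's necessary condition and chain rule [10] give $g$ with $\|g\|_2\le\ell$ such that every held asset maximizes $\mathbb E_N\xi_i+\mathbb E_N[g\hat\xi_i]$. Apply (6) to $w=1+\hat g$. Asset $0$ adds at most one to the count. □

Standard deviation, absolute deviation, semideviation and CVaR at a fixed level all have Lipschitz constants independent of $N$.

### 3.2. Sparsity of SSD and CVaR-SSD portfolios.

In (1) the price of risk is not prescribed. It is set by the multipliers, which act as marginal utilities [11, 12]. They are estimated below from an anchor, without Slater's condition.

The following inequality holds for similarly ordered $V,V'\in\mathbb R^N$:
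$$\mathbb E_N[V\hat V']\ge\tfrac14\Gamma(V)\Gamma(V').\tag{9}$$
Indeed, let $P$ and $P'$ be their distribution functions. By Hoeffding's covariance formula, the left side equals $\iint(\min\{P(s),P'(t)\}-P(s)P'(t))\,ds\,dt$. The integrand is at least $P(s)(1-P(s))P'(t)(1-P'(t))$, and $\Gamma(V)=2\int P(1-P)$.

**Proposition 3.1.** *Let $x^*$ solve (1), with return $X^*$, and let $X^\circ$ be the return of a $\theta$-anchor. Put*
$$R=\max\{\mathbb E_NX^*,\mathbb E_NY\}-\mathbb E_NX^\circ.\tag{10}$$
*Then there is a discount factor $w\ge0$ under which every asset held by $x^*$ has the highest price, and*
$$\|w-1\|_1\le\frac{4R}{\theta\Gamma},\qquad d_\beta\|w-1\|_2^2\le\frac{2R^2}{\theta^2\Gamma}.$$

*Proof.* Put $U_q(t)=-\sum_lq_l(Y_l-t)_+$, a concave function. The constraint of (1) is equivalent to the finitely many linear inequalities
$$\sum_lq_l\,\mathbb E_N[\chi_l(Y_l-X)]\le-\mathbb E_NU_q(Y),\tag{11}$$
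where $q$ is a vertex of $Q_\beta$ and $\chi_1,\dots,\chi_N\in\{0,1\}^N$.

Suppose that (11) is active at $x^*$, and put $\phi=\sum_lq_l\chi_l\in[0,1]^N$. For any $V\in\mathbb R^N$ we have $\sum_lq_l\mathbb E_N[\chi_l(Y_l-V)]\le-\mathbb E_NU_q(V)$. Subtraction gives
$$\mathbb E_N[\phi(V-X^*)]\ge\mathbb E_NU_q(V)-\mathbb E_NU_q(Y)\qquad\forall V\in\mathbb R^N.\tag{12}$$

Linear programming duality supplies nonnegative multipliers on the active inequalities. Let $\Lambda$ be their sum. If $\Lambda=0$, then $x^*$ maximizes the mean over all portfolios, so $R\ge0$ and $w=1$ works.

Otherwise, average the pairs $(q,\phi)$ with the multipliers as weights. Since (12) is linear in $(q,\phi)$, this gives $q\in Q_\beta$ and $\phi\in[0,1]^N$ that satisfy (12). Moreover, $x^*$ maximizes $\mathbb E_N[(1+\Lambda\phi)X]$ over all portfolios. Set
$$\bar\phi=\mathbb E_N\phi,\qquad\kappa=\frac\Lambda{1+\Lambda\bar\phi},\qquad w=\frac{1+\Lambda\phi}{1+\Lambda\bar\phi}=1+\kappa\hat\phi .$$
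Every held asset has the highest price under $w$.

Let $Y'$ be a permutation of $\hat Y$ ordered oppositely to $\phi$, and put $D=-\mathbb E_N[\phi Y']$. By (9), $D\ge\Gamma(\phi)\Gamma/4$. Apply (12) twice. For $V=\mathbb E_NY+Y'$, its right side is zero. For $V=\mathbb E_NY+(1-\theta)Y'$, concavity and (2) show that its right side is at least
$$\theta\big(U_q(\mathbb E_NY)-\mathbb E_NU_q(Y)\big)=\theta\sum_lq_lJ(Y_l)\ge\theta d_\beta .$$
The two choices together give
$$\mathbb E_N[\phi X^*]\le\bar\phi\,\mathbb E_NY-(1-\theta)D-\theta\max\{D,d_\beta\}.$$

On the other hand, $\hat X^\circ$ is a convex combination of permutations of $(1-\theta)\hat Y$. By the rearrangement inequality,
$$\mathbb E_N[\phi X^\circ]\ge\bar\phi\,\mathbb E_NX^\circ-(1-\theta)D .$$
Substituting both estimates in $\mathbb E_N[(1+\Lambda\phi)(X^\circ-X^*)]\le0$ yields
$$\Lambda\theta\max\{D,d_\beta\}\le\mathbb E_N(X^*-X^\circ)+\Lambda\bar\phi\,\mathbb E_N(Y-X^\circ)\le(1+\Lambda\bar\phi)R .$$
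Hence $\kappa d_\beta\le R/\theta$ and $\kappa\Gamma(\phi)\le4R/(\theta\Gamma)$. Finally, $\|\hat\phi\|_1\le\Gamma(\phi)$ by Jensen's inequality, and $\|\hat\phi\|_2^2\le\Gamma(\phi)/2$ because $\phi\in[0,1]^N$. Both claims follow. □

**Theorem 3.5.** *Suppose that Assumption 1 holds, and let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all nonconstant benchmarks $Y$, all $\beta\in[0,1]$, all optimal solutions $x^*$ of (1), all $\theta\in(0,1]$ and all $\theta$-anchors. With $R$ as in (10) and $L=\gamma R/\theta$,*
$$\|x^*\|_0\le C\left(np+\log\frac2\delta+\min\left\{\frac{L^2\sigma^2}{d_\beta\Gamma},\ \Big(1+\frac{L^2B^2}{\Gamma^2}\Big)\log(2N),\ \frac{L\sigma}\Gamma\sqrt{N\log(2N)}\right\}\right).\tag{13}$$
*The first entry of the minimum is omitted if $d_\beta=0$.*

*Proof.* Take $w$ from Proposition 3.1. Every held asset $i\ge1$ has $c_i(w)=0$. Insert the two estimates for $w-1$ in (6). □

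The benchmark, the level $\beta$ and the anchor may all be chosen after the data are seen. The last two entries of (13) have no explicit dependence on $\beta$.

The quantity $\gamma R$ is the cost of reducing risk, measured in units of noise. It may grow with $n$, but it need not. For instance, suppose that asset $0$ is absent, the means are i.i.d. exponential with rate $\gamma$, and $Y$ is a portfolio return. If an anchor can be formed from the $k$ assets of largest mean, then $\gamma R\le\gamma(\mu_{(1)}-\mu_{(k)})$. The law of the right side does not depend on $n$.

A diversified low-beta portfolio can replace the riskless asset as an anchor. Suppose that $\hat X^\circ=b\hat Y+V$ with $0\le b<1$ and $\|V\|_\infty\le(1-b)\Gamma/8$. By (9), applied to an indicator, the $k$ smallest entries of $\hat Y$ sum to at most $-\min\{k,N-k\}\Gamma/4$. Any $k$ entries of the centered vector $V$ sum to at least $-\min\{k,N-k\}\|V\|_\infty$. Comparing sums of smallest entries shows that this portfolio is a $(1-b)/2$-anchor.

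## 4. Sampled returns and sharpness.

In practice the $\mu_i$ are sample means, so they are noisy without any added perturbation. This section first applies Theorem 3.5 to that situation and then gives lower bounds.

### 4.1. Sampling error as noise.

**Assumption 2.** The returns are $\xi_{ij}=b_{ij}+e_{ij}$ for $1\le i\le n$ and $1\le j\le N$, where $(b_{ij})$ is an arbitrary random array. Given this array, the $e_{ij}$ are independent and have positive $C^2$ densities $f_{ij}$ with $(\log f_{ij})''\ge-\sigma_0^{-2}$, for a constant $\sigma_0>0$.

The array $(b_{ij})$ can contain any number of factors, with any dependence over time. Student errors with $\nu$ degrees of freedom and scale $c$ satisfy the condition with $\sigma_0^2=c^2\nu/(\nu+1)$. Independent normal scenario vectors with covariance $\Sigma\succeq\sigma_0^2I$ can also be written in this form.

**Proposition 4.1.** *Assumption 2 implies Assumption 1 with $p=1/n$ and $\gamma=\sqrt{2N\log n}/\sigma_0$.*

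*Proof.* Let $\mathcal G$ be generated by $(b_{ij})$ and $a_1,\dots,a_n$. Given $\mathcal G$, the means are independent, and $\mu_i$ has a density $f(t)$ proportional to $\prod_jf_{ij}(t+a_{ij}-b_{ij})$. Thus $(\log f)''\ge-N/\sigma_0^2$. After rescaling, it suffices to prove the following comparison with the normal law: if $(\log f)''\ge-1$, then $f\le S\sqrt{2\log(1/S)}$.

Let $Z$ be standard normal, and let $H(z)=\mathbb E[Z\mid Z>z]$ be its hazard rate, which is increasing. Fix $t$, put $c=-(\log f)'(t)$, and define $z$ by $S(t)=\mathbb P(Z>z)$. Integrating $f(t+u)\ge f(t)e^{-cu-u^2/2}$ over each half-line gives
$$f(t)\le S(t)H(c),\qquad f(t)\le(1-S(t))H(-c).$$
Both $S(t)H(z)$ and $(1-S(t))H(-z)$ equal the normal density at $z$. Using the first inequality if $c\le z$, and the second otherwise, we get $f(t)\le S(t)H(z)$.

By Jensen's inequality,
$$e^{H(z)^2}\le\mathbb E[e^{H(z)Z}\mid Z>z]\le e^{H(z)^2/2}/S(t).$$
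Hence $H(z)^2\le2\log(1/S(t))$. □

Under Assumption 2, therefore, (13) holds with $np=1$ and
$$L=\frac{\sqrt{2\log n}}\theta\cdot\frac{\sqrt N\,R}{\sigma_0}.$$
The last factor is $R$ measured in units of the standard error $\sigma_0/\sqrt N$. For normal markets the bound can be expressed in population terms.

**Theorem 4.1.** *Fix $\sigma_0,\sigma_1,\sigma_2>0$, and let $n,N\to\infty$ with $\log n=o(N)$. Suppose that:*

- *the scenario vectors are i.i.d. $\mathcal N(m,\Sigma)$, with $\Sigma\succeq\sigma_0^2I$ and $\Sigma_{ii}\le\sigma_1^2$ for all $i$;*
- *asset $0$ is riskless, with return $r_0$;*
- *the benchmark is a nonrandom portfolio whose return has standard deviation at least $\sigma_2$.*

*Put $T=\sqrt N\max_i|m_i-r_0|/\sigma_1$. With probability tending to one, every optimal solution of (1) satisfies*
$$\|x^*\|_0\le C_1(T^2+\log n)\log n\qquad\text{for a fixed }\beta<1,$$
$$\|x^*\|_0\le C_2(T^2+\log n)\log n\,\log(nN)\log N\qquad\text{for all }\beta\in[0,1].$$
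*The constants depend only on $\sigma_0,\sigma_1,\sigma_2$ and, in the case of $C_1$, on $\beta$.*

*Proof.* Apply Theorem 3.5 and Proposition 4.1 with $\delta=1/n$ and with asset $0$ as a 1-anchor. By normal and chi-square tail bounds, with probability tending to one,
$$R\le\max_i|\mu_i-r_0|\le\frac{\sigma_1(T+2\sqrt{\log n})}{\sqrt N},\qquad\sigma^2\le2\sigma_1^2,\qquad B\le4\sigma_1\sqrt{\log(nN)} .$$
Hence $L^2\le C(\sigma_1/\sigma_0)^2(T^2+\log n)\log n$.

It remains to bound $\Gamma$ and $d_\beta$ from below. Both are translation invariant and positively homogeneous, so we may take $Y$ to be a sample of a standard normal $Z$. Then $\Gamma\to2/\sqrt\pi$ in probability.

For $\beta<1$, choose $z$ with $\mathbb P(|Z|>z)<(1-\beta)/2$. With probability tending to one, every $q\in Q_\beta$ gives weight at least $1/2$ to the $Y_l$ in $[-z,z]$. On this interval,
$$J\ge\min\{\mathbb E_N(-z-Y)_+,\ \mathbb E_N(Y-z)_+\},$$
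and the right side tends in probability to $\mathbb E(Z-z)_+>0$. The first two entries of (13) now give the claims. □

The bounds are polylogarithmic when $T=O(\sqrt{\log n})$. In this regime the true excess returns are at most of the order of the largest sampling errors.

### 4.2. Sharpness of the bounds.

For every noise law with increasing hazard rate, uncorrelated assets already attain the variance bound of Theorem 3.3 up to an absolute constant.

**Proposition 4.2.** *Let $a_1,\dots,a_n$ be fixed and orthogonal, with $\|a_i\|_2=\sigma>0$. Let the $\mu_i$ be i.i.d. with a density whose hazard rate is nondecreasing. For $16/n\le p<1$, let $\gamma$ be the hazard rate at the point $z$ where $\mathbb P(\mu_1>z)=p$. Then Assumption 1 holds, and with probability at least $1/2$ some discount factor satisfies*
$$\#\{i:c_i(w)=0\}\ge np/2,\qquad\gamma^2\sigma^2\|w-1\|_2^2\le8np .$$

*Proof.* Assumption 1 follows from monotonicity of the hazard rate. Take $w=1-\sigma^{-2}\sum_i(\mu_i-z)_+a_i$. The price of asset $i$ is then $\min\{\mu_i,z\}$. By Chebyshev's inequality, at least $np/2$ prices equal $z$ with probability at least $3/4$.

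Also $\sigma^2\|w-1\|_2^2=\sum_i(\mu_i-z)_+^2$. This sum has mean at most $2np/\gamma^2$, because $\mathbb P(\mu_i>z+u)\le pe^{-\gamma u}$. Markov's inequality completes the proof. □

For normal noise of standard deviation $s$ and $p\le1/2$, the value $\gamma^2$ is of order $s^{-2}\log(1/p)$. The logarithm that normal noise brings into (6) is therefore necessary.

The next result concerns problem (1) itself.

**Proposition 4.3.** *There are markets satisfying Assumption 1 with $p=0$ that have the following properties.*

(a) *For each $\beta<1$, with $n$ arbitrarily large and with probability at least $7/9$, the unique solution of (1) has $\|x^*\|_0=n+1\ge c_\beta L^2\sigma^2/(d_\beta\Gamma)$. Here $c_\beta>0$ depends only on $\beta$.*

(b) *For $\beta=1$, the same holds with the lower bound $cL^2B^2/\Gamma^2$, where $c>0$ is absolute and $N\le Cn^2$.*

(c) *With $n=N\to\infty$, $\sigma\le1$ and $\Gamma\ge2/3$, the following hold with probability tending to one. There is a 1-anchor with $L\le2\log N$. Every feasible portfolio for $\beta=1$ holds at least $\sqrt N/3$ assets. For a fixed $\beta<1$, every optimal portfolio holds $O(\log^2N)$ assets.*

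*Proof.* Let $Z_1,Z_2,\dots$ be independent standard exponential variables.

For (a) and (b), use Example 1 with $\mu_i=r+sZ_i$, so that $\gamma=1/s$. Choose $0<s\le r\le\theta/12$ such that
$$n=\Big\lfloor\Big(\frac{rb}{25Ms\theta}\Big)^2\Big\rfloor\ge2 .$$
With probability at least $7/9$, $\sum_iZ_i^2\le9n$. On this event $r\le\bar\mu\le4r$ and $v\le3s\sqrt n$, so (3) holds. The unique solution then holds $n+1$ assets.

Since $R=\bar\mu/2\le2r$ and $\sigma\le B\le4b$,
$$n+1\ge\Big(\frac{LB}{200M}\Big)^2 .$$
Moreover $\Gamma=2(M+1)/(3M)\ge2/3$. Taking $M=3$ proves (b).

For (a), take $M=\lceil4/(1-\beta)\rceil$. Every $q\in Q_\beta$ then gives weight at least $1/2$ to the interior values of $Y$, where $J\ge2/M^2$. Thus $d_\beta\ge M^{-2}$, and (a) follows.

For (c), omit asset $0$ and put
$$a_{ij}=N^{-1/2}-N^{1/2}\mathbf 1_{\{i=j\}},\qquad\mu_i=\frac{Z_i}{2\log N},\qquad Y=\bar\mu+F,$$
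where $F$ runs through $N$ equally spaced points from $-1$ to $1$. Then $\sigma\le1$, $\Gamma\ge2/3$ and $\gamma=2\log N$. The equally weighted portfolio has the constant return $\bar\mu$, so it is feasible and is a 1-anchor. With probability at least $1-1/N$, all means lie in $[0,1]$, and hence $L\le2\log N$.

On this event, feasibility for $\beta=1$ implies, for every $j$,
$$-1\le\min_lY_l\le X_j\le1+N^{-1/2}-N^{1/2}x_j .$$
Thus every weight is at most $3/\sqrt N$.

For a fixed $\beta<1$, put $k=\lfloor(1-\beta)N/4\rfloor$. Every $q\in Q_\beta$ gives weight at least $1/2$ to values of $Y$ with at least $k$ other values on each side. At these values $J\ge k^2/N^2$. So $d_\beta$ stays bounded away from zero, and the first entry of (13), with $\delta=1/N$, gives $O(\log^2N)$. □

In (a) and (b), the ratios $r/s$, $b$ and $1/\theta$ can be increased separately, so the quadratic dependence on each is attained. In (c), the third entry of (13) is $O(\sqrt N\log^{3/2}N)$, so it is attained up to logarithmic factors.

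## 5. Conclusions.

When the mean returns are conditionally independent with bounded hazard rates, the number of assets in an optimal long-only portfolio is controlled by the variance of its discount factor, whatever the correlations. For the SSD model and its CVaR relaxation, a portfolio less dispersed than the benchmark turns this principle into the explicit bound (13), which applies to every exact solution. Example 1 shows that the noise cannot be dispensed with, and Proposition 4.1 shows that sampling supplies it in a broad class of factor models.

The analysis also identifies a structural effect of the relaxation in [24]. Under a variance bound alone, the SSD constraints can force a number of holdings that is polynomial in $N$. The bound for the relaxed model has no explicit dependence on $N$.

The constants have not been optimized. The results describe orders of growth and do not predict the particular basket sizes reported in [24]. The logarithmic exponents in Theorem 4.1 are not claimed to be optimal.
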